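# DISTRIBUTED ZEROTH-ORDER OPTIMIZATION: A SHORT PROOF OF THE CENTRALIZED RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that observe only values of their private costs, and communicate over a changing network, can minimize the total cost at rates comparable to those of a single learner. The paper *Distributed Zeroth-Order Optimization: Convergence Rates That Match Centralized Counterpart* shows this for the MAZOPA algorithm. We give a short, self-contained proof of its main results, with the same assumptions, parameters and rates. The proof keeps a negative term that the usual analysis discards when the agents average, and the triangle inequality shows that this term pays for their disagreement. No mixing theorem, projection-error recursion or concentration inequality is needed. The same estimate shows that the paper's further theorem on a multistage variant needs an extra hypothesis, and proves the corrected statement.

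## 1 INTRODUCTION

A zeroth-order method replaces the gradient by an estimate formed from one or two function values. For a single learner the analysis is brief: one expands the squared distance to a minimizer and sums over time.

In a network, each agent evaluates its cost at a different point. The resulting error is usually controlled by a second, longer argument, which shows that the network forgets perturbations geometrically fast. This is the approach of the paper named in the abstract, which we call DZO. Our aim is to remove that second argument.

### 1.1 PROBLEM DEFINITION

Agents $\mathcal V=\{1,\dots,N\}$ hold convex functions $f_i:\mathbb R^d\to\mathbb R$ and seek

$$x^\star\in\arg\min_{x\in\mathcal X}f(x),\qquad f=\sum_{i=1}^N f_i .$$

The set $\mathcal X$ is closed and convex, possibly unbounded, and the minimum is attained. Round $t$ has a set of links $\mathcal E(t)$ and a nonnegative weight matrix $A(t)$.

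**Assumption 1** *There are an integer $B\ge1$ and a number $\xi>0$ such that: (i) the links of each block of rounds $\{kB+1,\dots,(k+1)B\}$, $k\ge0$, together form a strongly connected graph on $\mathcal V$; (ii) every row and column of $A(t)$ sums to one; (iii) $A_{ij}(t)\ge\xi$ whenever $i=j$ or $(j,i)\in\mathcal E(t)$.*

### 1.2 FUNCTION CLASSES

Let $\mathbb B_r$ be the closed Euclidean ball of radius $r$ about the origin, and put $\mathcal X^\circ=\mathcal X+\mathbb B_1$. For a convex set $S$, a convex function $h:\mathbb R^d\to\mathbb R$ belongs to

- $\mathcal F_{\sf lip}(L,S)$ if it is $L$-Lipschitz on $S$;
- $\mathcal F_{\sf smo}(s,S)$ if its gradient is $s$-Lipschitz on $S$;
- $\mathcal F_{\sf sc}(\mu,S)$ if $h-\frac\mu2\|\cdot\|^2$ is convex on $S$.

For $\mu=0$ the last condition is automatic.

### 1.3 CONTRIBUTIONS AND RELATED WORK

**Contributions.** We derive all the main results of DZO, its Theorems 1–4, from one inequality (Lemma 1) and prove every ingredient. Table 1 compares the two arguments. Our inequality also gives slightly more. It bounds the expected error of the worst agent, and its network term does not involve the variance of the oracle.

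Table 1: Ingredients of the two proofs

| Task | DZO | This paper |
|---|---|---|
| Connectivity | Cited geometric bound on $A(t)\cdots A(\ell)$ | Triangle inequality along a path |
| Disagreement | Unrolled recursions for each agent and for the mean | Completing one square |
| Projection | Errors propagated through matrix products | Optimality condition, used once |
| Two-point variance | Cited bound based on concentration of measure | Integration along a half circle |
| Convex and strongly convex costs | Two basic inequalities | One |

**Related Work.** The analysis through products of weight matrices comes from Nedić & Ozdaglar (2009), Nedić et al. (2010) and Ram et al. (2010). The monograph of Yuan et al. (2026, Section 2.3) also follows it. For a fixed graph there is a shorter route: projection does not increase the empirical variance of the agents, so a spectral gap gives a one-step contraction (see Wu et al. (2026)). That argument needs each matrix to contract, which Assumption 1 does not provide. Alghunaim (2026) obtains a one-step analysis of gradient tracking on changing graphs, for smooth costs, by assuming that products over a window contract and constructing a time-dependent norm.

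The closest ideas to ours are the following. The quadratic loss under averaging drives the consensus bounds of Nedić et al. (2009). Nedić & Liu (2014) use it for projected consensus and compare it with disagreement along paths in spanning trees. Margellos et al. (2016) absorb disagreement into the squared residuals of a proximal method, while still using a mixing estimate. Our step is to keep the averaging loss inside the optimization inequality and compare it with disagreement along paths through agents and time. No consensus rate then has to be proved. We have not found this argument in the literature.

The facts about the oracles are known. The smoothing identity is used by Flaxman et al. (2005). The $\mathcal O(d)$ second moment is due to Shamir (2017), and Akhavan et al. (2023) obtain such bounds from Poincaré inequalities. Our direct proof is a spherical version of the Maurey–Pisier rotation argument (Pisier, 1986).

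## 2 THE MAZOPA ALGORITHM AND ITS CONVERGENCE RATES

### 2.1 DISTRIBUTED ZEROTH-ORDER ORACLES

With $u$ uniform on the unit sphere, the one-point and two-point oracles for a function $h$ are

$$g^{\sf OP}=\frac d\delta\,h(x+\delta u)\,u,\qquad g^{\sf TP}=\frac d{2\delta}\big(h(x+\delta u)-h(x-\delta u)\big)u .$$

Agent $i$ obtains $g_i(t)$ by taking $h=f_i$, $x=x_i(t)$, $\delta=\delta_t$ and a direction $u_i(t)$ independent of the past. Whenever the one-point oracle is used we assume, as DZO does, that $|f_i(x_i(t)+\delta_tu_i(t))|\le C$ for all $i$ and $t$.

### 2.2 THE MAZOPA ALGORITHM

**Algorithm 1 (MAZOPA).** Start from points $x_i(1)\in\mathcal X$. For $t=1,\dots,T$, set

$$v_i(t)=x_i(t)-\eta_tg_i(t),\qquad x_i(t+1)=\operatorname{proj}_{\mathcal X}\Big(\sum_jA_{ij}(t)v_j(t)\Big).$$

Agent $i$ returns $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$.

### 2.3 MAIN RESULTS

Write

$$R=\max_i\|x_i(1)-x^\star\|,\qquad \operatorname{Err}(T)=\mathbb E\Big[\max_if(\hat x_i(T))\Big]-f(x^\star).$$

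In Theorems 1–4, Assumption 1 holds, every $f_i$ lies in $\mathcal F_{\sf lip}(L,\mathcal X^\circ)$, and $T\ge1$ is arbitrary. Implied constants depend only on $N,B,\xi,L,R$ and, where they occur, $C,s,\mu$. The numbering is that of DZO.

**Theorem 1** *Use the one-point oracle.*

*(i) For $\eta_t=1/(dT^{3/4})$ and $\delta_t=t^{-1/4}$, we have $\operatorname{Err}(T)=\mathcal O(d/T^{1/4})$.*

*(ii) If all $f_i\in\mathcal F_{\sf smo}(s,\mathcal X^\circ)$, then $\eta_t=1/(dT^{2/3})$ and $\delta_t=t^{-1/6}$ give $\operatorname{Err}(T)=\mathcal O(d/T^{1/3})$.*

**Theorem 2** *Use the two-point oracle with $\eta_t=1/\sqrt{dT}$ and $\delta_t=t^{-1/2}$. Then $\operatorname{Err}(T)=\mathcal O(\sqrt{d/T})$.*

The next two results concern strongly convex costs, with $\mu>0$.

**Theorem 3** *Let all $f_i\in\mathcal F_{\sf sc}(\mu,\mathcal X^\circ)$, and use the one-point oracle with $\eta_t=1/(\mu t)$.*

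*(i) For $\delta_t=t^{-1/3}$, we have $\operatorname{Err}(T)=\mathcal O(d^2/T^{1/3})$.*

*(ii) If all $f_i\in\mathcal F_{\sf smo}(s,\mathcal X^\circ)$, then $\delta_t=t^{-1/4}$ gives $\operatorname{Err}(T)=\mathcal O(d^2/\sqrt T)$.*

**Theorem 4** *Let all $f_i\in\mathcal F_{\sf sc}(\mu,\mathcal X^\circ)$, and use the two-point oracle with $\eta_t=1/(\mu t)$ and $\delta_t=1/t$. Then $\operatorname{Err}(T)=\mathcal O(d(1+\ln T)/T)$.*

We write $1+\ln T$ in place of $\ln T$ only to cover $T=1$.

## 3 MULTISTAGE MAZOPA

After its main results, DZO studies restarts in the manner of Hazan & Kale (2011). Theorems 1–4 do not depend on this section or the next.

**Assumption 2** *$\mathcal X\subseteq\mathbb B_{R_{\mathcal X}}$ for some finite $R_{\mathcal X}$.*

### 3.1 THE ALGORITHM

**Algorithm 2.** Fix an integer $a\ge2$, a closed convex set $\mathcal Y$ with $\mathcal X\subseteq\mathcal Y\subseteq\mathbb B_{R_{\mathcal X}}$, and points $y_i^{(1)}\in\mathcal X$. Let $k^\natural=\lfloor\log_a(T+1)\rfloor$. In epoch $j=1,\dots,k^\natural$, run two-point MAZOPA on $\mathcal Y$ from the points $y_i^{(j)}$, with

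$$T^{(j)}=a^{j-1},\qquad \eta^{(j)}=\frac{4a}{3\mu T^{(j)}},\qquad \delta^{(j)}=\frac1{T^{(j)}} .$$

Call the outputs $\hat x_i^{(j)}$ and set $y_i^{(j+1)}=\operatorname{proj}_{\mathcal X}(\hat x_i^{(j)})$. Return $\bar x_i(T)=y_i^{(k^\natural+1)}$.

### 3.2 CONVERGENCE RATE

**Theorem 5** *Let Assumptions 1 and 2 hold, and let all $f_i\in\mathcal F_{\sf lip}(L,\mathcal Y^\circ)\cap\mathcal F_{\sf sc}(\mu,\mathcal Y)$ with $\mu>0$. Suppose that $x^\star$ also minimizes $f$ over $\mathcal Y$, as is automatic for $\mathcal Y=\mathcal X$. Then*

$$\mathbb E\Big[\max_i\|\bar x_i(T)-x^\star\|^2\Big]=\mathcal O\Big(\frac d{T+1}\Big),$$

*where the constant may also depend on $a$ and $R_{\mathcal X}$.*

The Lipschitz constant is taken on $\mathcal Y^\circ$ because the queries lie there. DZO states this rate for $\mathcal Y=\mathbb B_{R_{\mathcal X}}$ without the hypothesis on $x^\star$.

## 4 AN EXAMPLE

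The hypothesis on $x^\star$ in Theorem 5 cannot be dropped. Take $N=1$, $d=2$ and

$$\mathcal X=[-2,2]\times\{0\},\qquad\mathcal Y=\mathbb B_2,\qquad f(p,q)=(p-q)^2+(q-1)^2 .$$

Here $x^\star=(0,0)$. The minimizer over $\mathcal Y$ is $(1,1)$, which projects onto $\mathcal X$ at $(1,0)$. Appendix D shows that $\mathbb E\|\bar x_1(T)-x^\star\|^2$ does not tend to zero for any $a\ge2$. The step that fails in DZO is its inequality (29), which applies the optimality condition on $\mathcal X$ to a point that may lie outside $\mathcal X$.

## 5 CONCLUSIONS

The rates of MAZOPA follow from the single-learner argument once the loss due to averaging is kept. In our bound the network contributes $4N^3B^2L^2\eta_t/\xi^2$ per round. The corresponding term in DZO has order $N^4BLG_t\eta_t/\xi$, where $G_t^2$ bounds the second moment of the oracle. Ours is free of $G_t$ but has higher powers of $B$ and $1/\xi$, which the theorems treat as constants. We have not tried to optimize those powers.

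## REFERENCES

DZO. Distributed zeroth-order optimization: Convergence rates that match centralized counterpart. Manuscript. All numbering and comments refer to the manuscript version.

A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.

S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

E. Hazan and S. Kale. Beyond the regret minimization barrier: an optimal algorithm for stochastic strongly-convex optimization. *COLT*, 2011.

K. Margellos, A. Falsone, S. Garatti and M. Prandini. Distributed constrained optimization and consensus in uncertain networks via proximal minimization. arXiv:1603.02239, 2016.

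A. Nedić and J. Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Automatic Control*, 2009.

A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automatic Control*, 2009.

A. Nedić, A. Ozdaglar and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Trans. Automatic Control*, 2010.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

S. S. Ram, A. Nedić and V. V. Veeravalli. Distributed stochastic subgradient projection algorithms for convex optimization. *J. Optim. Theory Appl.*, 2010.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

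H. Wu, C. Yin, Y. Dai and L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.

D. Yuan, A. Proutiere and G. Shi. Multi-agent online optimization. arXiv:2612.43892, 2026.

## A KEY LEMMAS

Put $K=2BNL/\xi$. Let $b(\delta)=L\delta$; when the costs lie in $\mathcal F_{\sf smo}(s,\mathcal X^\circ)$, one may take $b(\delta)=s\delta^2/2$ instead. Let $G_t^2=C^2d^2/\delta_t^2$ for the one-point oracle and $G_t^2=5dL^2$ for the two-point oracle.

**Lemma 1** *Let Assumption 1 hold, and let all $f_i\in\mathcal F_{\sf lip}(L,\mathcal X^\circ)\cap\mathcal F_{\sf sc}(\mu,\mathcal X^\circ)$ with $\mu\ge0$. Suppose that $0<\delta_t\le1$ and $1/\eta_t=\kappa+\mu t>0$, where $\kappa\ge0$. Then*

$$\operatorname{Err}(T)\le\frac NT\Big[\frac{\kappa R^2}2+2BLR+\sum_{t=1}^T\Big(b(\delta_t)+\eta_t\big(G_t^2+K^2\big)\Big)\Big].\tag{1}$$

The proof uses one lemma about the network and one about the oracles. The first compares the diameter of the agents' states with their mean movement along links:

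$$D(t)=\max_{i,k}\|x_i(t)-x_k(t)\|,\qquad m(t)=\frac1N\sum_{i,j}A_{ij}(t)\|x_i(t+1)-x_j(t)\| .$$

**Lemma 2 (Disagreement)** *Under Assumption 1, arbitrary points $x_i(t)\in\mathbb R^d$ satisfy*

$$\sum_{t=1}^TD(t)\le BD(1)+\frac{2BN}\xi\sum_{t=1}^Tm(t).$$

*Proof.* Form an undirected graph on the pairs (agent, time). For each round $\tau$, join $(j,\tau)$ to $(i,\tau+1)$ whenever $A_{ij}(\tau)\ge\xi$, and give this edge length $\|x_i(\tau+1)-x_j(\tau)\|$. The edges of round $\tau$ have total length at most $Nm(\tau)/\xi$.

Fix $t$ and keep only the rounds in $W_t=\{\tau\ge1:t-2B\le\tau<t\}$. The edges with $i=j$ connect the successive copies of each agent. If $t>B$, then $W_t$ contains a whole block, whose links connect all the agents. Any $(i,t)$ and $(k,t)$ are therefore joined by a simple path, which may run both forwards and backwards in time. The triangle inequality gives

$$D(t)\le\frac N\xi\sum_{\tau\in W_t}m(\tau).$$

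If $t\le B$, follow the two agents back to time $1$ instead. This gives the same bound with $D(1)$ added. Now sum over $t\le T$, noting that each round lies in at most $2B$ of the sets $W_t$. □

**Lemma 3 (Oracles)** *Let $h\in\mathcal F_{\sf lip}(L,\mathcal X^\circ)\cap\mathcal F_{\sf sc}(\mu,\mathcal X^\circ)$ with $\mu\ge0$, and let $x,y\in\mathcal X$ and $0<\delta\le1$.*

*(i) Either oracle $g$ at $x$ satisfies $\langle\mathbb Eg,x-y\rangle\ge h(x)-h(y)+\frac\mu2\|x-y\|^2-b(\delta)$.*

*(ii) $\mathbb E\|g^{\sf TP}\|^2\le5dL^2$.*

*Proof.* (i) Let $\hat h(x)=\mathbb Eh(x+\delta w)$, with $w$ uniform in $\mathbb B_1$. The area of the unit sphere is $d$ times the volume of $\mathbb B_1$, so the divergence theorem gives

$$\nabla\hat h(x)=\frac d\delta\,\mathbb E[h(x+\delta u)u].$$

This holds first for $C^1$ functions, and then for continuous ones by locally uniform approximation. Since $u$ and $-u$ have the same law, the right side is the mean of both oracles.

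As an average of translates of $h$, the function $\hat h$ is $\mu$-strongly convex on $\mathcal X$. Hence

$$\langle\mathbb Eg,x-y\rangle\ge\hat h(x)-\hat h(y)+\tfrac\mu2\|x-y\|^2 .$$

Jensen's inequality gives $\hat h(x)\ge h(x)$. Also $\hat h(y)\le h(y)+b(\delta)$. This follows from the Lipschitz bound or, in the smooth case, by averaging $h(y+\delta w)\le h(y)+\delta\langle\nabla h(y),w\rangle+s\delta^2/2$.

(ii) If $d=1$, then $|g^{\sf TP}|\le L$. Let $d\ge2$. Convexity is not needed here, so by composing $h$ with the projection onto $x+\mathbb B_\delta$ and mollifying, we may assume that $h$ is $C^1$ with $\|\nabla h\|\le L$.

Let $(u,v)$ be a uniformly random orthonormal pair, and put $u_\theta=u\cos\theta+v\sin\theta$. Given $u$, the vector $v$ has mean zero and covariance $(I-uu^{\sf T})/(d-1)$. Each pair $(u_\theta,u_\theta')$ has the same law as $(u,v)$, so

$$\mathbb E\langle\nabla h(x+\delta u_\theta),u'_\theta\rangle^2\le\frac{L^2}{d-1}.$$

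Since $u_0=u$ and $u_\pi=-u$, the Cauchy–Schwarz inequality yields

$$\mathbb E\|g^{\sf TP}\|^2=\frac{d^2}4\,\mathbb E\Big(\int_0^\pi\langle\nabla h(x+\delta u_\theta),u_\theta'\rangle\,\mathrm d\theta\Big)^2\le\frac{\pi^2d^2L^2}{4(d-1)}\le5dL^2.\qquad\square$$

*Proof of Lemma 1.* The oracle values are bounded in each round, so all expectations below are finite. Moreover $\mathbb E\|g_j(t)\|^2\le G_t^2$, by the definition of $C$ or by Lemma 3(ii). Set

$$\Lambda(t)=\frac1N\sum_i\|x_i(t)-x^\star\|^2,\qquad e(t)=\frac1N\Big(\max_kf(x_k(t))-f(x^\star)\Big).$$

Within a round we omit $t$ and write $x_i^+=x_i(t+1)$.

The optimality condition for the projection is $\sum_jA_{ij}\langle v_j-x_i^+,\,x_i^+-x^\star\rangle\ge0$. Expanding $\|v_j-x^\star\|^2$ about $x_i^+$ therefore gives

$$\|x_i^+-x^\star\|^2+\sum_jA_{ij}\|x_i^+-v_j\|^2\le\sum_jA_{ij}\|v_j-x^\star\|^2.\tag{2}$$

The second term on the left is the one we keep. Since $v_j=x_j-\eta_tg_j$,

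$$\|x_i^+-v_j\|^2\ge\tfrac12\|x_i^+-x_j\|^2-\eta_t^2\|g_j\|^2 .$$

The weights $A_{ij}/N$ sum to one, so $\frac1N\sum_{i,j}A_{ij}\|x_i^+-x_j\|^2\ge m(t)^2$. Averaging (2) over $i$ and using the column sums of $A$, we obtain

$$\Lambda(t+1)+\frac{m(t)^2}2\le\Lambda(t)-\frac{2\eta_t}N\sum_j\langle g_j,x_j-x^\star\rangle+\frac{2\eta_t^2}N\sum_j\|g_j\|^2.\tag{3}$$

Apply Lemma 3(i) conditionally on the past, and use $f_j(x_j)\ge f_j(x_k)-LD(t)$ for the agent $k$ attaining $e(t)$. This gives

$$\mathbb E\,\frac1N\sum_j\langle g_j,x_j-x^\star\rangle\ge\mathbb E\Big[e(t)-LD(t)+\frac\mu2\Lambda(t)\Big]-b(\delta_t).$$

Insert this into the expectation of (3) and divide by $2\eta_t$:

$$\mathbb Ee(t)\le\mathbb E\Big[\frac{\kappa+\mu(t-1)}2\Lambda(t)-\frac{\kappa+\mu t}2\Lambda(t+1)\Big]+\mathbb E\Big[LD(t)-\frac{m(t)^2}{4\eta_t}\Big]+b(\delta_t)+\eta_tG_t^2 .$$

Sum over $t\le T$. The first bracket telescopes to at most $\kappa\Lambda(1)/2\le\kappa R^2/2$. For the second, use Lemma 2 with $D(1)\le2R$, and complete the square:

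$$\sum_{t=1}^T\Big(LD(t)-\frac{m(t)^2}{4\eta_t}\Big)\le2BLR+\sum_{t=1}^T\Big(Km(t)-\frac{m(t)^2}{4\eta_t}\Big)\le2BLR+K^2\sum_{t=1}^T\eta_t .$$

Finally, convexity of $f$ gives $\operatorname{Err}(T)\le\frac NT\sum_{t=1}^T\mathbb Ee(t)$. □

## B PROOFS OF THEOREMS 1 AND 2

The step size is a constant $\eta$, so apply (1) with $\mu=0$ and $\kappa=1/\eta$. For fixed $p>-1$ we have $\frac1T\sum_{t\le T}t^p=\mathcal O(T^p)$. The terms of (1) therefore have the following orders.

| Case | $\kappa/T$ | $\frac1T\sum b(\delta_t)$ | $\frac1T\sum\eta G_t^2$ |
|---|---|---|---|
| Theorem 1(i) | $dT^{-1/4}$ | $T^{-1/4}$ | $dT^{-1/4}$ |
| Theorem 1(ii) | $dT^{-1/3}$ | $T^{-1/3}$ | $dT^{-1/3}$ |
| Theorem 2 | $\sqrt{d/T}$ | $T^{-1/2}$ | $\sqrt{d/T}$ |

The remaining terms are $\mathcal O(1/T+\eta)$, which is within each claimed rate. □

## C PROOFS OF THEOREMS 3 AND 4

Apply (1) with $\kappa=0$. The orders are now as follows.

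| Case | $b(\delta_t)$ | $\eta_tG_t^2$ | Average of their sum over $t\le T$ |
|---|---|---|---|
| Theorem 3(i) | $t^{-1/3}$ | $d^2t^{-1/3}$ | $d^2T^{-1/3}$ |
| Theorem 3(ii) | $t^{-1/2}$ | $d^2t^{-1/2}$ | $d^2T^{-1/2}$ |
| Theorem 4 | $1/t$ | $d/t$ | $d(1+\ln T)/T$ |

The remaining terms are $\mathcal O((1+\ln T)/T)$, again within each claimed rate. □

## D PROOFS OF THEOREM 5 AND THE EXAMPLE

Let $z$ minimize $f$ over $\mathcal Y$, and put $\rho_j=\mathbb E\max_i\|y_i^{(j)}-z\|^2$. Condition on the start of epoch $j$ and apply Lemma 1 on $\mathcal Y$, with strong convexity parameter $0$ and $\kappa=1/\eta^{(j)}$. If the epoch begins in the middle of a block, Assumption 1 holds for it with $2B$ in place of $B$.

Strong convexity gives $f(x)-f(z)\ge\frac{N\mu}2\|x-z\|^2$ on $\mathcal Y$. Also $\mu\eta^{(j)}T^{(j)}=4a/3$, and we may bound $R\le2R_{\mathcal X}$ in the term $2BLR$. Thus (1) yields

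$$\mathbb E\max_i\|\hat x_i^{(j)}-z\|^2\le\frac3{4a}\rho_j+\frac{cd}{a^j},$$

with $c$ independent of $j$ and $d$. Since projection is nonexpansive,

$$\mathbb E\max_i\|y_i^{(j+1)}-\operatorname{proj}_{\mathcal X}(z)\|^2\le\frac3{4a}\rho_j+\frac{cd}{a^j}.\tag{4}$$

In Theorem 5 we have $z=x^\star\in\mathcal X$, so (4) reads $a^{j+1}\rho_{j+1}\le\frac34a^j\rho_j+acd$. By induction, $a^j\rho_j\le4a\max\{R_{\mathcal X}^2,cd\}$. Taking $j=k^\natural+1$, for which $a^j>T+1$, proves the theorem.

In the example, suppose that the outputs converge to $x^\star=(0,0)$ in mean square. Taking $T=a^j-1$ shows that the points $y_1^{(j)}$ do so too. Since $z=(1,1)$ and $\operatorname{proj}_{\mathcal X}(z)=(1,0)$, we get $\rho_j\to2$, while the left side of (4) tends to $1$. Hence $1\le3/(2a)\le3/4$, a contradiction. □
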